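# A sharp threshold for link-based influence maximization in the independent cascade model

Claude

*Autonomous unpublished manuscript*

## Abstract

In link-based influence maximization (LIM), a spreader adds $k$ links to a network, and each link lowers the relative weight of the other edges into its target. Oostenbroek et al. proved that the spread is monotone and submodular in the linear threshold model with uniform thresholds, and left other diffusion models open. We settle the question for the independent cascade model in which an edge transmits with probability $\lambda\in(0,1]$ times its normalized weight. The two properties hold in all weighted networks if and only if $\lambda\le(\sqrt5-1)/2$, and in all unit-weight networks if and only if $\lambda\le\sqrt3-1$. For every rational $\lambda$ above the relevant threshold, the rescaled gain in spread can approximate any set function that vanishes on the empty set. It is then NP-hard even to decide whether some set of links increases the spread. Both thresholds come from one inequality that can be checked node by node. In bidirectional networks with unit weights there is no threshold: both properties hold for every $\lambda$.

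## Introduction

The coordinator of a health promotion program cannot make a school participate. She can only build a relationship with it, which then competes with the school's other relationships. Oostenbroek, van der Leij, Meertens, Diks and Wortelboer [1] modeled this situation as the link-based influence maximization problem (LIM). A spreader, who may already have connections, links to $k$ further nodes, and the incoming weights of these nodes are renormalized.

For the linear threshold model with uniform thresholds, they proved that the expected spread is monotone and submodular. Their greedy algorithm, GLIM, therefore attains a fraction $1-1/e$ of the optimum. They named the independent cascade model as a natural alternative for word-of-mouth diffusion, and left open whether their theorems survive a change of model. Here we determine how far the theorems extend to independent cascades, and what happens beyond that point.

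### Current literature

**Choosing seeds.** Kempe, Kleinberg and Tardos [2] proved that the spread is monotone and submodular in the seed set, in both diffusion models. They also introduced the weighted cascade model, in which an edge transmits with probability one over the in-degree of its target. Mossel and Roch [3] showed that the two properties pass from the activation functions of individual nodes to the total spread. Chen and Zhang [4] characterized the parameters for which a cascade model with several interacting products is submodular.

**Adding links.** The closest work on independent cascades is by D'Angelo, Severini and Velaj [5]. They proved that the spread is monotone and submodular in the set of links added from the seeds, when the existing transmission probabilities stay fixed. Chen, Song and Tang [6] gave a scalable algorithm for that problem and noted that the ratio $1-1/e$ is optimal unless P = NP. Submodularity can fail when the seeds are uncertain [7]. As long as existing probabilities stay fixed, however, a new link cannot do harm.

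### The dilution problem

With renormalization, a link can do harm. In the weighted cascade model, a node whose only in-neighbor is active adopts with certainty. After the spreader links to it, it has two independent chances of $1/2$, and adopts with probability $3/4$.

This effect persists when all probabilities are multiplied by a transmissibility $\lambda$, however small. The activation function of a node is then not monotone in the decision to link, so neither [3] nor [5] applies. The question is when the effect averages out over the cascade.

### A threshold for link-based influence maximization

Call a node *safe* if a link does not lower its adoption probability when its in-neighbors are active independently with probability $\lambda$. We prove a dichotomy.

- If every node that can receive a link is safe, the spread is monotone and submodular, whatever the rest of the network looks like.
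- For rational parameters, copies of any one unsafe node suffice to encode arbitrary set functions. Deciding whether any set of links helps is then NP-hard.

Table 1 lists the consequences. The lower bound excludes every positive approximation ratio for the *gain* over the initial spread, unless P = NP. For the total spread, it excludes only ratios sufficiently close to 1.

**Table 1. LIM in the independent cascade model with transmissibility $\lambda\in(0,1]$.**

| Networks | Always monotone and submodular | NP-hard to decide whether any links help |
|---|---|---|
| Arbitrary weights | iff $\lambda\le(\sqrt5-1)/2\approx0.618$ | every larger rational $\lambda$ |
| Unit weights | iff $\lambda\le\sqrt3-1\approx0.732$ | every larger rational $\lambda$ |
| Unit weights, bidirectional | every $\lambda$ | – |
| Unit weights, in-degrees at least 2 | every $\lambda$ | – |

Section "Link-based influence maximization under independent cascades" defines the model and proves the positive results. Section "Limits of optimization algorithms applied to LIM" contains the constructions and the lower bound. Section "Application: thresholds in different network types" derives Table 1.

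## Link-based influence maximization under independent cascades

### Formal definition

Let $G=(V,E,w)$ be a finite directed graph with positive weights and without loops or parallel edges. Cycles are allowed. Let $s\in V$ be the spreader. As in [1], the nodes that can receive a link are the nodes $x\ne s$ with $(s,x)\notin E$. We call them *candidates*. Each candidate has a prescribed link weight $w(s,x)>0$. The network has *unit weights* if all edge and link weights equal 1, as in the experiments of [1].

For a set $S$ of candidates, $G^S$ is obtained by adding the edges $(s,x)$ with $x\in S$. The normalized weight $w_n^S(u,v)$ is $w(u,v)$ divided by the total weight entering $v$ in $G^S$.

Fix $\lambda\in(0,1]$. Every edge $(u,v)$ of $G^S$ is *live* with probability $\lambda w_n^S(u,v)$, independently of the others. A node is *active* if it can be reached from $s$ along live edges. This is the live-edge form of the independent cascade model [2]. Unit weights and $\lambda=1$ give the weighted cascade model.

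We write $\mathbb P^S$ and $\mathbb E^S$ for probability and expectation in $G^S$. The *spread* $\sigma(S)$ is the expected number of active nodes, and the *gain* is
$$\gamma(S)=\sigma(S)-\sigma(\emptyset).$$
LIM asks for $k$ candidates that maximize the spread. GLIM adds a candidate of largest marginal gain $k$ times. We take GLIM to evaluate the spread exactly.

The *type* of a candidate $x$ is the tuple $(p;w_1,\dots,w_d)$. Here $w_1,\dots,w_d$ are the normalized weights of its incoming edges in $G$, and $p$ is the normalized weight of $(s,x)$ once that link is added. The link changes each $w_i$ into $(1-p)w_i$. If $d=0$, then $p=1$. Otherwise $0<p<1$ and $\sum_i w_i=1$.

If the in-neighbors of $x$ are active independently with probability $a$, the link changes the adoption probability of $x$ by
$$h_x(a)=\prod_{i=1}^d(1-\lambda a w_i)-(1-\lambda p)\prod_{i=1}^d\bigl(1-\lambda a(1-p)w_i\bigr).\tag{1}$$
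The candidate and its type are **safe** if $h_x(\lambda)\ge0$, and **unsafe** otherwise.

As an example, take the path $s\to z\to x\to y$, in which $x$ and $y$ have type $(p;1)$. For this type, Eq (1) becomes
$$h(a)=\lambda p\,\bigl[1-a\bigl(1+\lambda(1-p)\bigr)\bigr].\tag{2}$$
Suppose that the type is unsafe. Then $\gamma(\{x\})=(1+\lambda)h(\lambda)<0$, so the spread is not monotone. The marginal gain of $y$ is $h(\lambda^2)$ before $x$ is linked, and $h(\lambda^2+h(\lambda))$ afterwards. The second value is larger, because $h$ is strictly decreasing. So the spread is not submodular either.

### Monotonicity and submodularity of the spread

We will establish two properties, for all sets $S$ of candidates and all distinct candidates $x,y\notin S$:

A. $\sigma(S\cup\{x\})\ge\sigma(S)$.

B. $\sigma(S\cup\{x\})-\sigma(S)\ge\sigma(S\cup\{x,y\})-\sigma(S\cup\{y\})$.

We first describe the effect of a single link. Let $N_x$ be the set of in-neighbors of a candidate $x$ in $G$, and index the weights $w_u$ by $u\in N_x$. Note that $s\notin N_x$. For $T\subseteq N_x$, consider the probability that $T$ is exactly the set of nodes with a live edge into $x$. The link decreases this probability by
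$$c_x(T)=\prod_{u\in T}(\lambda w_u)\Bigl[\prod_{u\in N_x\setminus T}(1-\lambda w_u)-(1-\lambda p)(1-p)^{|T|}\prod_{u\in N_x\setminus T}\bigl(1-\lambda(1-p)w_u\bigr)\Bigr].\tag{3}$$
Expanding the products in Eq (1) gives
$$h_x(a)=\sum_{T\subseteq N_x}c_x(T)(1-a)^{|T|}.\tag{4}$$

For a set $A$ containing $s$, let $\pi_x^0(A)$ and $\pi_x^1(A)$ be the probabilities that no edge from $A$ to $x$ is live, without and with the link. Their difference is
$$\delta_x(A):=\pi_x^0(A)-\pi_x^1(A)=\sum_{T\subseteq N_x}c_x(T)\,\mathbf 1[A\cap T=\emptyset].\tag{5}$$

Call $x$ *regular* if $c_x(T)\ge0$ for every nonempty $T\subseteq N_x$. In that case $\delta_x(A)$ is nonincreasing in $A$. It can still be negative, because $c_x(\emptyset)$ can be negative.

**Lemma 1.** *Every safe candidate is regular.*

*Proof.* We may assume $d\ge1$. If $\lambda w_u=1$ for some $u$, then $\lambda=d=1$, and the candidate is unsafe by Eq (2). Hence $\lambda w_u<1$ for all $u$. For $\mu\in\{\lambda,\lambda^2\}$, put
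$$f(\mu)=\sum_{u\in N_x}\ln\frac{1-\mu(1-p)w_u}{1-\mu w_u}=\sum_{u\in N_x}\ln\Bigl(1+\frac{\mu p w_u}{1-\mu w_u}\Bigr).$$
Safety says that $f(\lambda^2)\le-\ln(1-\lambda p)$.

Since $w_u\le1$, we have $1-\lambda^2w_u\le(1+\lambda)(1-\lambda w_u)$, and therefore
$$\frac{\lambda w_u}{1-\lambda w_u}\le\Bigl(1+\frac1\lambda\Bigr)\frac{\lambda^2w_u}{1-\lambda^2w_u}.$$
Bernoulli's inequality gives $\ln(1+\kappa t)\le\kappa\ln(1+t)$ for $\kappa\ge1$ and $t\ge0$. It also gives $(1-\lambda p)^{1/\lambda}\ge1-p$. Thus
$$f(\lambda)\le\Bigl(1+\frac1\lambda\Bigr)f(\lambda^2)\le-\ln(1-\lambda p)-\ln(1-p).$$
Equivalently,
$$\prod_{u\in N_x}\frac{1-\lambda w_u}{1-\lambda(1-p)w_u}\ge(1-\lambda p)(1-p).$$
Every factor on the left is at most 1, so the inequality remains true when the factors with $u\in T$ are dropped. For $|T|\ge1$, the bracket in Eq (3) is therefore nonnegative. ∎

The next two theorems use the following hypothesis, which will also cover bidirectional networks.

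> **Condition (H).** Every candidate $x$ is regular, and there is a number $a_x\in[0,1]$ with $h_x(a_x)\ge0$ and the following property. For every $S$ and every $u\in N_x$, the probability in $G^S$ that $u$ has a live incoming edge from a node other than $x$ is at most $a_x$.

If all candidates are safe, then (H) holds with $a_x=\lambda$, by Lemma 1 and the union bound.

For $D\subseteq V\setminus\{s\}$, let $A_D$ be the set of nodes reached from $s$ by live paths that avoid $D$. No weights are renormalized in this definition. The distribution of $A_D$ depends on $S$ only through $S\setminus D$.

**Lemma 2.** *Assume (H). If $D\subseteq V\setminus\{s\}$ contains the candidate $x$, then $\mathbb E^S[\delta_x(A_D)]\ge0$ for every $S$.*

*Proof.* A node $u\in N_x$ can belong to $A_D$ only if it has a live incoming edge from a node other than $x$. These events are independent for different $u$. Hence
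$$\mathbb P^S(A_D\cap T=\emptyset)\ge(1-a_x)^{|T|}\qquad(T\subseteq N_x),$$
with equality for $T=\emptyset$. Regularity and Eqs (4) and (5) give $\mathbb E^S[\delta_x(A_D)]\ge h_x(a_x)\ge0$. ∎

To use this bound, we explore the network backwards from the nodes of interest. We use a reverse reachable set, as in [8], together with the standard percolation technique of conditioning on an explored cluster.

Fix $D,T\subseteq V\setminus\{s\}$ and a set $X$ of candidates outside $D$. Let $R$ be the set of nodes that have a live path to $T$, possibly of length zero, which avoids $D$ and uses no edge into $X$. The distribution of $R$ does not depend on which nodes of $X$ are linked.

**Lemma 3.** *Let $b_x=1$ if $x\in S$, and $b_x=0$ otherwise. Then*
$$\mathbb P^S(A_D\cap T=\emptyset)=\sum_{B\subseteq V\setminus(D\cup\{s\})}\mathbb P^S(R=B)\;\mathbb E^S\Bigl[\prod_{x\in B\cap X}\pi_x^{b_x}(A_{B\cup D})\Bigr].\tag{6}$$

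*Proof.* If $s\in R$, then $A_D$ meets $T$. So fix $B\subseteq V\setminus(D\cup\{s\})$. The event $R=B$ holds exactly when three conditions are met:

1. $T\setminus D\subseteq B$.
2. Every node of $B$ has a live path to $T$ inside $B$ that uses no edge into $X$.
3. No live edge leads from $V\setminus(B\cup D)$ to $B\setminus X$.

This event is determined by the edges into $B\setminus X$.

Suppose that $R=B$. A live path from $s$ to $T$ that avoids $D$ must first enter $B$ at a node of $X$. Conversely, a live path that avoids $D$ and reaches $B$ can be continued to $T$. Hence $A_D\cap T=\emptyset$ if and only if no live edge leads from $A_{B\cup D}$ to $B\cap X$.

The set $A_{B\cup D}$ is determined by the edges into nodes outside $B\cup D$. Edges into different nodes are independent, and Eq (6) follows. ∎

**Theorem 1.** *Assume (H). For all $D,T\subseteq V\setminus\{s\}$, the probability $\mathbb P^S(A_D\cap T=\emptyset)$ is nonincreasing in $S$. In particular, the spread is monotone.*

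*Proof.* Let $x\notin S$ be a candidate. If $x\in D$, linking it has no effect on $A_D$. Otherwise, Lemma 3 with $X=\{x\}$ shows that linking $x$ decreases the probability by
$$\sum_{B\ni x}\mathbb P^S(R=B)\;\mathbb E^S[\delta_x(A_{B\cup D})],$$
where $B$ ranges over subsets of $V\setminus(D\cup\{s\})$. Every term is nonnegative by Lemma 2. Property A follows by taking $D=\emptyset$ and $T=\{t\}$, and summing over $t\ne s$. ∎

For submodularity we need the Harris inequality [9]: if $F$ and $F'$ are nonincreasing real functions of finitely many independent Bernoulli variables, then $\mathbb E[FF']\ge\mathbb E[F]\,\mathbb E[F']$.

**Theorem 2.** *Under (H), the spread is submodular.*

*Proof.* Fix $S$, distinct candidates $x,y\notin S$, and a node $t\ne s$. Let $U_{ij}$ be the probability that $t$ is inactive when $S$ is linked, $x$ is linked if and only if $i=1$, and $y$ is linked if and only if $j=1$. Property B follows by summing over $t$ once we show that
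$$U_{00}-U_{10}-U_{01}+U_{11}\ge0.\tag{7}$$

Apply Lemma 3 with $D=\emptyset$, $T=\{t\}$ and $X=\{x,y\}$. The probability of $R=B$ is the same in all four networks. It suffices to show that its coefficient on the left of (7) is nonnegative. There are three cases.

First, suppose that $B$ contains neither $x$ nor $y$. The product in Eq (6) is empty, and the coefficient is zero.

Second, suppose that $B$ contains exactly one of them, say $x$. By Eq (5), the coefficient is
$$\mathbb E^S[\delta_x(A_B)]-\mathbb E^{S\cup\{y\}}[\delta_x(A_B)]
=\sum_{\emptyset\ne T'\subseteq N_x}c_x(T')\Bigl[\mathbb P^S(A_B\cap T'=\emptyset)-\mathbb P^{S\cup\{y\}}(A_B\cap T'=\emptyset)\Bigr].$$
The term with $T'=\emptyset$ has cancelled. The remaining terms are nonnegative, by regularity and Theorem 1.

Third, suppose that $B$ contains both nodes. Then $A_B$ has the same distribution in all four networks, and the coefficient is $\mathbb E^S[\delta_x(A_B)\delta_y(A_B)]$. By regularity, both factors are nonincreasing functions of the set of live edges. The Harris inequality and Lemma 2 give
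$$\mathbb E^S[\delta_x(A_B)\delta_y(A_B)]\ge\mathbb E^S[\delta_x(A_B)]\;\mathbb E^S[\delta_y(A_B)]\ge0.\qquad∎$$

For a monotone submodular function that vanishes on the empty set, $k$ greedy steps attain at least $1-1/e$ times the best value of a $k$-element set [10]. Under (H), GLIM therefore has this guarantee for the gain, and hence also for the spread.

## Limits of optimization algorithms applied to LIM

One might expect a barely unsafe type to produce a nearly submodular gain. We show that any unsafe type with rational parameters can produce an arbitrary gain function.

### Encoding arbitrary set functions

A link to an unsafe candidate can hurt that candidate on average, but it always helps when the candidate's in-neighbors are all inactive. We build a second node that responds mainly to this favorable case. One link then moves two adoption probabilities in opposite directions, and products of such probabilities generate all set functions.

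**Theorem 3.** *Fix a rational $\lambda\in(0,1]$, an unsafe type $\tau=(p;w_1,\dots,w_d)$ with rational entries, and an integer $r\ge1$. There are a rational number $\eta$ and a positive integer $M_0$ with the following property.*

*Let $g=g_1+\dots+g_J$ be a set function on $m\ge r$ elements. Suppose that each $g_j$ depends on at most $r$ elements and takes integer values in $[-H,H]$, where $H$ is a positive integer. For every positive multiple $M$ of $M_0$, there is an acyclic network whose candidates are exactly these $m$ elements, all of type $\tau$, such that*
$$\gamma(S)=M\bigl(g(S)-g(\emptyset)\bigr)+\eta|S|\qquad\text{for all }S.\tag{8}$$
*The network has $O(m+MHJ)$ nodes and in-degrees at most $\max\{d+2,r+1\}$. It can be constructed in time polynomial in $m+MHJ$. If $\tau=(1/2;1)$, it has unit weights.*

*Proof.* An unsafe type has $d\ge1$. Write $h$ for its function (1). We build one gadget per element, and the gadgets share only the spreader. Every auxiliary node has an edge from $s$, so it is not a candidate.

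*Feeders.* A gadget has feeders $z_1,\dots,z_d$. They are active independently with a common rational probability $a<1$ for which $h(a)<0$.

If $\lambda<1$, let $s$ be the only in-neighbor of each feeder, so that $a=\lambda$.

If $\lambda=1$, give each feeder two incoming edges with normalized weights $\beta$ and $1-\beta$. One comes from $s$, and the other from a private node whose only in-neighbor is $s$. Then $a=1-\beta(1-\beta)$. Since $h(1)<0$, any sufficiently small rational $\beta>0$ works. For $\tau=(1/2;1)$ we take $\beta=1/2$, since $h(3/4)=-1/16$ by Eq (2).

*The candidate.* The candidate $x$ has an edge of weight $w_i$ from each $z_i$, and link weight $p/(1-p)$. It has type $\tau$. Linking it changes its activation probability by $h(a)<0$.

*Relays.* Put $y_0=x$, and add nodes $y_1,\dots,y_L$. Node $y_j$ has unit-weight edges from $s$, from $y_{j-1}$ and from all $d$ feeders. Each of these edges is live with probability $\rho=\lambda/(d+2)$. If $Z$ is the set of active feeders, then
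$$\mathbb P(y_j\text{ inactive}\mid Z)=(1-\rho)^{1+|Z|}\bigl(1-\rho\,\mathbb P(y_{j-1}\text{ active}\mid Z)\bigr).$$
Given $Z$, the link changes the activation probability of $x$ by $\delta_x(Z\cup\{s\})$. It therefore changes the activation probability of $y_L$ by
$$\bigl(\rho(1-\rho)\bigr)^L\;\mathbb E\bigl[(1-\rho)^{L|Z|}\,\delta_x(Z\cup\{s\})\bigr].$$
As $L\to\infty$, the expectation tends to
$$\mathbb P(Z=\emptyset)\,\delta_x(\{s\})=(1-a)^d\lambda p>0.$$
Fix an $L$ for which the expectation is positive, and write $y=y_L$.

The gadget is now complete. Its link strictly lowers the activation probability of $x$ and strictly raises that of $y$. Let $\eta$ be the change that the link causes in the expected number of active nodes in the gadget.

*Readers.* A reader is a node without outgoing edges that is attached to $r$ distinct gadgets. It has a unit-weight edge from $s$, and one from either $x$ or $y$ in each of these gadgets. Record the choices by a pattern $\epsilon\in\{x,y\}^r$.

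Put $q=\lambda/(r+1)$. For a gadget whose link status is $b\in\{0,1\}$, define
$$\phi_x(b)=1-q\,\mathbb P(x\text{ active}),\qquad\phi_y(b)=1-q\,\mathbb P(y\text{ active}).$$
Different gadgets are independent, so the reader is inactive with probability
$$\Phi_\epsilon(b_1,\dots,b_r)=(1-q)\prod_{i=1}^r\phi_{\epsilon_i}(b_i).$$

The functions $\phi_x$ and $\phi_y$ are positive and rational. The first is strictly increasing and the second strictly decreasing, so they are linearly independent. Moreover,
$$\bigl(\phi_y(0)-\phi_y(1)\bigr)\,\phi_x+\bigl(\phi_x(1)-\phi_x(0)\bigr)\,\phi_y$$
is a positive constant, and both of its coefficients are positive. Taking tensor products, we find that the $2^r$ functions $\Phi_\epsilon$ form a basis of the rational-valued functions on $\{0,1\}^r$. In this basis, *the constant function 1 has strictly positive coordinates*.

Consequently, there is an integer $K$ such that $K-f$ has nonnegative coordinates whenever $|f|\le1$. Choose $M_0$ so that $M_0$ times the indicator of any point of $\{0,1\}^r$ has integer coordinates.

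Regard $g_j$ as a function of exactly $r$ elements, adding irrelevant ones if necessary. Then
$$M(KH-g_j)=\sum_\epsilon n_{j,\epsilon}\,\Phi_\epsilon$$
with nonnegative integers $n_{j,\epsilon}=O(MH)$. Attach $n_{j,\epsilon}$ readers of pattern $\epsilon$ to the corresponding $r$ gadgets. The expected number of these readers that are active is
$$\sum_\epsilon n_{j,\epsilon}(1-\Phi_\epsilon)=\sum_\epsilon n_{j,\epsilon}-MKH+Mg_j(S).$$
Summing over $j$, adding the gadgets and subtracting the value at $S=\emptyset$ gives Eq (8). The remaining claims can be read off from the construction. ∎

Take $r=m$, approximate by rationals, and let $M\to\infty$. It follows that **every real set function that vanishes on the empty set is a limit of positive multiples of gain functions** of networks whose candidates all have type $\tau$. Thus no nontrivial homogeneous linear inequality among the gains can replace properties A and B.

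### Hardness of finding an improvement

We use Håstad's theorem [11] in the following form. Given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish a satisfiable formula from one in which no assignment satisfies more than $9/10$ of the clauses.

**Theorem 4.** *Fix a rational $\lambda\in(0,1]$ and an unsafe type $\tau$ with rational entries. There is a constant $c>0$ for which the following problem is NP-hard. Given a budget $k$ and an acyclic $n$-node network whose candidates all have type $\tau$, distinguish between these cases:*

1. *Some set of exactly $k$ links has gain at least $cn$.*
2. *Every set $S$ of links, of any size, has gain at most $-|S|$.*

*If $\tau=(1/2;1)$, this holds for unit-weight networks with in-degrees at most 5.*

*Proof.* Consider a formula with $\ell$ clauses and $v$ variables, where we may assume $3\le v\le3\ell$. Introduce a switch element $x_0$, one element per variable, and $v$ filler elements. Put $k=v+1\le4\ell$.

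A set $S$ defines the assignment in which the variables in $S$ are true. Let $\operatorname{sat}(S)$ be the number of clauses it satisfies, and define
$$g(S)=\mathbf 1[x_0\in S]\,\bigl(100\operatorname{sat}(S)-90\ell\bigr)-|S|.$$
This is a sum of $O(\ell)$ bounded integer-valued terms, each depending on at most four elements, and $g(\emptyset)=0$. Apply Theorem 3 with $r=4$ and a fixed multiple $M\ge|\eta|+1$ of $M_0$. The resulting network has $n=O(\ell)$ nodes.

Suppose that the formula is satisfiable. Select $x_0$, the true variables of a satisfying assignment, and enough fillers to reach size $k$. By Eq (8),
$$\gamma(S)=M(10\ell-k)+\eta k\ge M(10\ell-2k)\ge2M\ell,$$
which is at least $cn$ for a suitable constant $c>0$.

Suppose instead that no assignment satisfies more than $9\ell/10$ clauses. Then $g(S)\le-|S|$ for every $S$, and so $\gamma(S)\le(\eta-M)|S|\le-|S|$. ∎

On these networks, the gain of any proposed set can be computed exactly from Eq (8). Unless P = NP, no polynomial-time algorithm can therefore guarantee a positive gain whenever one is available, even if it may exceed the budget. Since $\sigma\le n$, no such algorithm approximates the total spread within a factor $1-c/2$ either.

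### Performance of GLIM on the total spread

With general weights, GLIM also loses its guarantee for the total spread. The following example uses the fact that GLIM, as defined in [1], spends its whole budget.

**Proposition 1.** *Let $\lambda=1$. For every $\varepsilon>0$, there are a weighted acyclic network and a budget $k$ for which GLIM attains at most $1/2+\varepsilon$ times the best spread of exactly $k$ links.*

*Proof.* Let $z$ be a node whose only in-neighbor is $s$. From $z$, start $m$ short paths of $L$ candidates each, and one long path of $k=mL$ candidates. All candidates have type $(p;1)$. The last node of each short path has $W$ followers, and that of the long path has $2W$. A follower has an edge of weight $1-p$ from its path and an edge of weight $p$ from $s$.

An unlinked candidate copies the state of its predecessor. A linked candidate or a follower turns an activation probability $a$ into $p+(1-p)^2a$. A follower of a path with $j$ links is therefore active with probability
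$$F_j=\frac1{2-p}+\frac{1-p}{2-p}(1-p)^{2j+2},$$
and no link raises any activation probability.

A link on a short path always costs at most $W(F_0-F_1)+L$ in spread. The first link on the long path costs at least $2W(F_0-F_1)$. For large $W$, GLIM thus fills the short paths, and its spread is $W(mF_L+2F_0)+O(k)$. Filling the long path instead gives at least $WmF_0$.

As $W\to\infty$, the ratio of these two quantities tends to $F_L/F_0+2/m$. This tends to $1/2$ when first $L,m\to\infty$ and then $p\to0$. ∎

## Application: thresholds in different network types

It remains to determine when Condition (H) holds.

**Lemma 4.** *Let $x$ be a candidate with $d\ge1$, and put $\omega=(1-p)\max_u w_u$.*

*(i) If $0\le a\le1/(1+\lambda\omega)$, then $h_x(a)\ge0$.*

*(ii) In a unit-weight network, $\omega=1/(d+1)$, and $x$ is regular for every $\lambda\in(0,1]$.*

*Proof.* We use the inequality $\prod_i(1-t_i)\ge1-\sum_i t_i$ for $t_i\in[0,1]$.

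For (i), the assumption says that $a\le1-\lambda a\omega$. Hence
$$\prod_u\frac{1-\lambda aw_u}{1-\lambda a(1-p)w_u}
=\prod_u\Bigl(1-\frac{\lambda apw_u}{1-\lambda a(1-p)w_u}\Bigr)
\ge1-\frac{\lambda ap}{1-\lambda a\omega}\ge1-\lambda p,$$
which is equivalent to $h_x(a)\ge0$.

For (ii), we have $w_u=1/d$ and $p=1/(d+1)$. So $\omega=1/(d+1)$, and
$$\frac{1-\lambda w_u}{1-\lambda(1-p)w_u}=1-\frac{\lambda}{d(d+1-\lambda)}\ge1-\frac\lambda{d^2}.$$
A product of at most $d-1$ such factors is at least $1-\lambda(d-1)/d^2\ge1-\lambda p$. The bracket in Eq (3) is thus nonnegative for every nonempty $T$. ∎

### Directed networks

**Theorem 5.** *Put $\lambda^*=(\sqrt5-1)/2$ for the class of all weighted networks, and $\lambda^*=\sqrt3-1$ for the class of unit-weight networks.*

*(i) If $0<\lambda\le\lambda^*$, the spread is monotone and submodular in every network of the class.*

*(ii) If $\lambda^*<\lambda\le1$, both properties fail in a four-node network of the class. If $\lambda$ is also rational, the conclusions of Theorems 3 and 4 hold within the class, for a suitable type $(p;1)$.*

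*Proof.* A candidate without in-neighbors is safe. By Lemma 4(i), any other candidate is safe if $\lambda(1+\lambda\omega)\le1$. We always have $\omega<1$, and with unit weights we have $\omega\le1/2$. The positive roots of
$$\lambda(1+\lambda)=1\qquad\text{and}\qquad\lambda(1+\lambda/2)=1$$
are $(\sqrt5-1)/2$ and $\sqrt3-1$. Part (i) now follows from Lemma 1 and Theorems 1 and 2.

By Eq (2), the type $(p;1)$ is unsafe exactly when $\lambda+\lambda^2(1-p)>1$. For $\lambda>(\sqrt5-1)/2$, this holds for all sufficiently small rational $p>0$. For $\lambda>\sqrt3-1$, it holds for $p=1/2$. The path example after Eq (2) and Theorems 3 and 4 give part (ii). ∎

### Bidirectional networks and larger in-degrees

A network is *bidirectional* if every edge between two nodes other than $s$ is present in both directions. The power-law trees and Barabási–Albert networks of [1] have this form. In such a network, every in-neighbor of $x$ gives part of its incoming weight to $x$ itself. This turns out to be enough to remove the threshold.

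**Theorem 6.** *Consider a unit-weight network that is bidirectional, or in which every node other than $s$ has in-degree at least 2. Its spread is monotone and submodular for every $\lambda\in(0,1]$.*

*Proof.* We verify (H). Candidates without in-neighbors satisfy it trivially. The others are regular by Lemma 4(ii). Let $u\in N_x$, and let $\Delta$ be the in-degree of $u$ in $G^S$.

In a bidirectional network, one of the $\Delta$ edges into $u$ comes from $x$. If $\Delta=1$, there are no others. If $\Delta\ge2$, the probability that one of the others is live is at most
$$1-\Bigl(1-\frac1\Delta\Bigr)^{\Delta-1}\le1-\frac1e<\frac23.$$
Since $\omega\le1/2$, Lemma 4(i) allows $a_x=2/3$.

If all nodes other than $s$ have in-degree at least 2, the probability that any edge into $u$ is live is at most $1-(1-1/\Delta)^\Delta\le3/4$. Now $\omega\le1/3$, so Lemma 4(i) allows $a_x=3/4$. ∎

## Discussion

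The results have several limits, and they leave some questions open.

First, the thresholds describe the worst case. An unsafe candidate does not make a particular network hard, as Theorem 6 shows. In the hard networks, the spreader is already connected to every auxiliary node. The definition of LIM permits this, but we have not classified the problem for spreaders with few initial connections.

Second, the strong lower bound concerns the gain, which measures what the new links achieve. The total spread also counts nodes that would have adopted anyway. We have not determined its best polynomial-time approximation ratio above the threshold. Proposition 1 does not address a version of GLIM that may stop early.

Third, below the threshold we prove the guarantee $1-1/e$ without claiming that it is optimal. The bound $\lambda<1$ may permit a better ratio.

Finally, Theorem 2 relies on the independence of the edges through the Harris inequality. It would be interesting to know whether a test at a single node also decides the question for models with dependent incoming edges.

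## Conclusion

For independent cascades with probabilities proportional to the normalized weights, the two structural theorems of [1] hold in all weighted networks exactly up to $\lambda=(\sqrt5-1)/2$. In unit-weight networks they hold exactly up to $\lambda=\sqrt3-1$. At every rational $\lambda$ above the relevant threshold, even finding a beneficial set of links is NP-hard. In the standard weighted cascade model, GLIM keeps its guarantee on every bidirectional network. On directed networks, no polynomial-time algorithm has any positive approximation ratio for the gain, unless P = NP.
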